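\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,enumerate}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{How Large Is the Disagreement Dividend?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{B24} shows that, over two periods, co-workers who back different technologies outproduce like-minded co-workers if their views are equally falsifiable. We determine how large this gain can be over $T$ periods. We assume linear-quadratic payoffs, unbounded effort, additive log-concave noise with full support, tests based on the latest outputs, and two technologies that are both in fact good. Under equal falsifiability, the gain is $O(\sqrt{T\log T})$ in every Markov equilibrium, and symmetric equilibria with Laplace noise attain this order. Without equal falsifiability the bound can fail. Skewed Laplace noise generates, in symmetric equilibria, every growth exponent between zero and one. With Gumbel noise the gain is linear in $T$ in every Markov equilibrium, and we compute the constant.

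\medskip
\noindent\textit{JEL} Codes: C73, D20, D83, D90.

\noindent\textbf{Keywords:} disagreement; teamwork; hypothesis testing; misspecification; long horizon.
\end{abstract}

\section{Introduction}
\begin{quote}
\textit{``Quarrels would not last long if the fault were only on one side.''}
\begin{flushright}(La Rochefoucauld)\end{flushright}
\end{quote}

Two engineers who back rival designs have a reason to work hard: each hopes that her results will win the other over. \citet{B24} formalizes this motive. In his model, a team whose members favor different, equally productive technologies produces at least as much as any like-minded team. When players choose their own technology, the result assumes \textit{equal falsifiability}, which says that testing a technology one believes in is as persuasive as testing one that one doubts.

That result gives the sign of the gain in a two-period game. A manager who staffs a long project also needs its size. A longer horizon raises the stakes of persuasion, and hence effort. But effort produces evidence, evidence ends disputes, and a team that has reached consensus earns no further dividend. How much extra output can a single disagreement deliver?

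We answer this question by letting Bonomi's game run for $T$ periods, with the players testing their models against each period's outputs. We use his log-concave noise specification, with full support, linear-quadratic payoffs and no cap on effort. As in his two-technology illustration, both technologies are good, so each player is right about her own and wrong about the other's.

Our first finding is that the assumption which guarantees the dividend also limits it. Under equal falsifiability, the total dividend is at most of order $\sqrt{T\log T}$ in every Markov equilibrium, including mixed and asymmetric ones. It is therefore a vanishing share of output, for any fixed strength of the production externality. The bound cannot be improved, even in the logarithm: symmetric equilibria with Laplace noise attain it.

Our second finding is that skewed noise can do much better. In symmetric equilibria with two-sided exponential noise, the dividend has order $T^\gamma(\log T)^{1-\gamma}$, where $\gamma\in(0,1)$ is determined by the ratio of the two tail rates. With Gumbel noise of scale $\sigma$, in every Markov equilibrium,
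\[
\frac{\text{output of the disagreeing team}}{\text{output of the best like-minded team}}\;\longrightarrow\;1+\frac{1+\beta}{\sigma}\log\frac1{1-\alpha},
\]
where $\beta$ is the externality and $\alpha$ is the size of the players' tests. The limit exceeds one even when there is no externality.

These polynomial rates require that both players be wrong. If one of them holds the true model, disagreement adds only $O(\log T)$ to total effort.

\subsection{Literature Review}
The stage game, the switching rule, the equilibrium notion and equal falsifiability all come from \citet{B24}. His proposition 4(i) is the result we quantify. He notes in footnote 16 that the theory extends to richer dynamics, but does not analyze them. \citet{B25} develops a version with heterogeneous priors and many workers, and obtains a closed form for the dividend and an optimal matching of workers. That game also has two periods, so the duration of disagreement plays no role. We know of no earlier bound on how the dividend grows with the horizon.

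The idea that differences of opinion motivate the production of evidence goes back to \citet{CK} and \citet{VdS}; see also \citet{Hirsch} and \citet{KLS}. Model changes triggered by statistical tests appear in \citet{HSY}, \citet{Ort} and \citet{Ba}, and players who repeatedly test hypotheses against recent data appear in \citet{FY}. \citet{Berk} observed that beliefs need not settle when two wrong models fit equally well. In our setting the dispute can end in any period, but its length depends on effort, and effort depends on the players' mistaken forecasts of how it will end.

Section \ref{sec:ill} gives an informal calculation and section \ref{sec:game} presents the game. Section \ref{sec:sym} treats equally falsifiable views and section \ref{sec:skew} treats skewed noise. Section \ref{sec:disc} examines the source of the rates, and section \ref{sec:con} concludes. All proofs are in the appendix.

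\section{A Simple Illustration}\label{sec:ill}
The calculation in this section ignores constants and is meant only as a guide.

Ann believes that technology $x$ is good and $y$ is bad. Bob believes the opposite. Each puts effort $e$ into his or her favorite. Two kinds of fluke can occur. A good technology looks bad with probability $u=\exp(-\mu e)$, and a bad technology looks good with probability $v=\exp(-\lambda e)$.

When effort is high, Bob's model prevails only if $x$ looks bad and $y$ looks good. Ann thinks this takes two flukes, and that it would tie the team to a useless technology for about $T$ periods. Her expected loss is about $Tuv$. With quadratic costs, she raises effort until
\[
\underbrace{e}_{\text{marginal cost}}\;\approx\;\underbrace{T\,u\,v}_{\text{marginal value of better evidence}},
\]
so that $e$ is of order $\log T$ and $uv$ is of order $(\log T)/T$.

In reality $y$ is good, and Bob's model prevails after just one fluke. The same is true of Ann's. The dispute therefore lasts about $1/u$ periods and yields extra output of about $e/u$.

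If the two flukes are equally likely, then $u=\sqrt{uv}$ and the dividend is about $\sqrt{T\log T}$. If false failures are much rarer than false successes, then $u$ accounts for most of the smallness of $uv$, and the dividend is close to linear in $T$.

\section{The Production Game}\label{sec:game}

\subsection{Objective Process and Subjective Models}
In each period $t=1,\dots,T$, where $T\ge2$, Ann ($A$) and Bob ($B$) simultaneously choose a technology in $\{x,y\}$ and an effort $e\ge0$. Actions and outputs are public. Player $i$ receives the undiscounted sum of the stage payoffs
\[
Y^i+\beta Y^{-i}-\tfrac12(e^i)^2,\qquad\beta\ge0 .
\]
Under the optimistic view $\HH$, a technology yields $Y=e+Z$. Under the skeptical view $\LL$, it yields $Y=Z$. The noise $Z$ is independent across players and periods.

\begin{assumption}
$Z$ has mean zero and density $f=\exp(-\psi)$, where $\psi:\mathbb R\to\mathbb R$ is convex.
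\end{assumption}

This combines the views of example 3 in \citet{B24} with the payoffs of his example 4. Adding a constant to $Z$ changes neither behavior nor differences in output, so we specify particular densities only up to translation.

Ann starts with the model $m_x=(\HH_x,\LL_y)$ and Bob with $m_y=(\LL_x,\HH_y)$. Except in proposition \ref{p:right}, the true process is $Q=(\HH_x,\HH_y)$.

\subsection{Model Change}
After each period of disagreement, each player tests her model against her co-worker's. She applies the likelihood ratio test of exact size $\alpha\in(0,1)$ to that period's two outputs.

Formally, let $S$ be the log likelihood ratio of $m_x$ to $m_y$. Let $U$ be a public uniform draw on $[0,1]$, used to break ties, and order pairs $(S,U)$ lexicographically. The holder of $m_x$ accepts her model on the upper set $\A_x$ that has probability $1-\alpha$ under $m_x$. The holder of $m_y$ accepts his on the lower set $\A_y$ that has probability $1-\alpha$ under $m_y$.

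If exactly one player rejects, she adopts the other's model, and consensus is permanent. If neither rejects, nothing changes. If both reject, Bonomi's rule has them exchange models. One may prefer to assume that both then keep their models, since neither has a credible alternative. All our results hold under either convention.

\subsection{Hypothesis Testing Equilibrium}
Strategies are Markov, as in \citet{B24}. They assign a possibly mixed action to each date and each \textit{state}, that is, each pair of current models.

\begin{definition}
A strategy profile is an equilibrium if, at each date and state, each player's action maximizes her expected remaining payoff. The expectation is taken under her current model, given her co-worker's current strategy, the switching rule, and both players' future strategies. An equilibrium is symmetric if it is invariant to relabeling the players and to relabeling the technologies.
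\end{definition}

Like-minded players who are optimistic about some technology exert effort $1$ in every period, and those skeptical about both exert none. The best like-minded team thus produces $2T$ in expectation. The \textit{dividend} of an equilibrium is
\[
D_T=\E_Q\Big[\sum_{t=1}^T(Y^A_t+Y^B_t)\Big]-2T .
\]

Views are \textit{equally falsifiable} if, for every $e$, the experiments $(\HH(\cdot|e),\LL(\cdot|e))$ and $(\LL(\cdot|e),\HH(\cdot|e))$ are Blackwell equivalent.

\begin{lemma}\label{l:basic}
(i) A symmetric equilibrium exists for every $T$. (ii) The views are equally falsifiable if and only if $f$ is symmetric.
\end{lemma}

The ``if'' direction of (ii) is remark 1 of \citet{B24}. Throughout, $c$ and $C$ are positive constants that depend only on $(f,\alpha,\beta)$ and may change from line to line. We write $g\asymp h$ if $ch\le g\le Ch$.

\subsection{Discussion of the Main Assumptions}
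\paragraph{Effort} Bonomi restricts effort to an interval $[0,b]$. If $b$ stays fixed as $T$ grows, the dividend is bounded. Indeed, the ratio of true to subjective densities is then bounded below on compact sets of outputs, so consensus has a probability bounded away from zero in each period (see \eqref{e:q} below). The question of growth arises only when the cap does not bind. Little room is needed: equilibrium effort never exceeds $C\log T$, so our equilibria survive any cap above that level.

\paragraph{Testing} Each test uses the latest outputs only. This repeats Bonomi's rule and keeps the pair of models as the state. The assumption is substantive, and we make no claim about players who pool all past data. Our public tie-breaking draw replaces his independent draws in order to keep payoffs continuous. The change has no effect if $S$ has no atoms, or in his two-period game.

\paragraph{Performance} We measure output, as Bonomi's propositions do. A large dividend need not benefit the players, who pay for the effort.

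\section{Equal Falsifiability: A Square-Root Ceiling}\label{sec:sym}
We begin with the case in which the two-period dividend is known to be nonnegative.

\begin{proposition}\label{p:ceiling}
If the views are equally falsifiable, then in every equilibrium
\[
D_T\le C\sqrt{T\log T}.
\]
The same bound holds if effort is restricted to $[0,b]$, with $C$ independent of $b>1$.
\end{proposition}

The proof follows the two steps of section \ref{sec:ill}. A player sustains high effort only if the chance that both outputs mislead is at least of order $1/T$. With symmetric noise, the true chance of consensus is at least of the order of the chance that one output misleads. High effort therefore implies a consensus rate of order at least $T^{-1/2}$. Stronger externalities affect only the constant.

\begin{proposition}\label{p:tight}
In every symmetric equilibrium, for large $T$:
\begin{enumerate}[(i)]
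\item if $f(z)\propto\exp(-\lambda|z|)$ with $\lambda>0$, then $D_T\asymp\sqrt{T\log T}$;
\item if $Z$ is normal, then $D_T=T^{1/4+o(1)}$.
\end{enumerate}
\end{proposition}

Part (i), together with lemma \ref{l:basic}, shows that the ceiling is exact. Part (ii) shows that the most familiar specification falls well short of it. With normal noise, a moderately low output on one technology and a moderately high output on the other are enough to settle the dispute. Two moderate flukes are much more likely than one large fluke, so consensus comes sooner.

\section{Skewed Noise: Breaking the Ceiling}\label{sec:skew}
We now drop equal falsifiability. Technology choice becomes part of the problem, since a player may find it more persuasive to discredit her co-worker's technology than to demonstrate her own.

\begin{proposition}\label{p:exp}
Let $f(z)\propto\exp(-\lambda z^+-\mu z^-)$, where $\lambda,\mu>0$ and $z^\pm=\max\{\pm z,0\}$. In every symmetric equilibrium, for large $T$,
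\[
D_T\asymp T^{\gamma}(\log T)^{1-\gamma},\qquad \gamma=\frac{\mu}{\lambda+\mu}.
\]
Except in a bounded number of final periods, disagreeing players work on the technology they favor if $\mu\ge\lambda$, and on the other one if $\mu<\lambda$.
\end{proposition}

Every exponent in $(0,1)$ thus occurs. The dividend is large when the left tail is thin relative to the right, so that good technologies rarely fail badly while bad ones are sometimes lucky. The Gumbel distribution, which is log-concave, takes this asymmetry further: its right tail is exponential and its left tail is doubly exponential.

\begin{proposition}\label{p:gumbel}
Let $\PP(Z\le z)=\exp(-\exp(-z/\sigma))$, with $\sigma>0$. Uniformly over all equilibria,
\[
\lim_{T\to\infty}\frac{D_T}{2T}=\frac{1+\beta}{\sigma}\,\log\frac1{1-\alpha}.
\]
\end{proposition}

One initial disagreement now raises output by a fixed percentage over an arbitrarily long project, and this percentage is as large as we like if $\sigma$ is small. The gain comes early. The proof shows that the players exert effort of order $\log\log T$ during a dispute whose length is of order $T/\log\log T$.

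The factor $1+\beta$ reveals a motive that is absent from Bonomi's two-period game. There, a player persuades only because she values her co-worker's output. Here she also protects her own future decisions. She knows that bad luck may lead her to reject her model, and the error becomes permanent if her co-worker accepts his at the same time. Evidence against his model insures her against this outcome, even when $\beta=0$.

\paragraph{Team Formation} \textit{A manager knows that two technologies are both good and is staffing a long project. If output noise is symmetric, pairing their advocates adds at most a vanishing fraction to output. If noise is Gumbel, it adds a positive fraction, whichever equilibrium the pair plays.}

\section{Misspecification and General Views}\label{sec:disc}
Long disputes arise because each player expects a quick victory that the true process does not deliver. When one player is right, her forecast is correct.

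\begin{proposition}\label{p:right}
If the true process is $m_x$ or $m_y$, expected total effort is at most $2T+C\log T$ in every equilibrium. The disagreeing team therefore outproduces a team that knows the truth by at most $C\log T$.
\end{proposition}

Next, the square root in proposition \ref{p:ceiling} has a statistical source that does not depend on additive noise.

\begin{proposition}\label{p:general}
Replace the views by any equally falsifiable pair such that $\HH(\cdot|e)$ and $\LL(\cdot|e)$ are mutually absolutely continuous. Fix efforts, with the players on different technologies. Let $\eps$ be the probability, under one player's model, that her co-worker accepts his own. If $\eps<\alpha$, the probability of consensus under $Q=(\HH_x,\HH_y)$ is at least $2\sqrt{(1-\alpha)\eps}$.
\end{proposition}

This is a statement about a single period. To turn it into a bound on the dividend, one must also control how small players make $\eps$ in equilibrium. We have done so only for additive log-concave noise.

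\section{Conclusion}\label{sec:con}
Over a long horizon, the value of disagreement depends mainly on how long it lasts. In the log-concave game studied here, with two good technologies, equal falsifiability limits the dividend to order $\sqrt{T\log T}$, and this order is attained. Skewed noise can make the dividend proportional to $T$. Equal falsifiability secures the sign of the two-period gain, but it excludes the environments in which the long-run gain is largest. Whether similar rates hold for players who accumulate evidence across periods remains open.

\appendix
\section{Appendix}

\subsection{Preliminaries}
A \textit{node} consists of a player, a date $t$ and a state with disagreement. We write $n=T-t$ for the number of periods that follow. Statements about large $n$ are uniform over horizons, equilibria, nodes and actions in the support of equilibrium strategies. It is convenient to let the tests run after period $T$ as well, with no effect on payoffs.

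\paragraph{Signed effort} Describe an action by $d\in\mathbb R$. Effort is $|d|$, and it goes to the technology the player favors if $d>0$ and to the other one if $d<0$. At zero effort the technology is irrelevant. Under her model, her expected output net of cost is $\frac12-\ell(d)$, where
\[
\ell(d)=\tfrac12(d-1)^2\ \text{ for }d\ge0,\qquad \ell(d)=\tfrac12(d^2+1)\ \text{ for }d\le0 .
\]

\paragraph{Subjective transitions} Let $Z_1,Z_2$ be independent copies of $Z$, and define
\[
\eps(d_1,d_2)=\min\big\{\E\chi(Z_1+d_1,Z_2+d_2)\;:\;\chi:\mathbb R^2\to[0,1],\ \E\chi(Z_1,Z_2)=1-\alpha\big\}.
\]
A constant $\chi$ gives $\eps\le1-\alpha$. The function $\eps$ is continuous because translation is continuous in $L^1$.

Suppose a player chooses $d$ and her co-worker chooses $d'$. Subtract from each output the contribution of effort predicted by the co-worker's model. The residuals are distributed as $(Z_1,Z_2)$ under his model and as $(Z_1+d,Z_2-d')$ under hers. Among tests of a given size, likelihood ratio tests minimize the probability of acceptance under the alternative \citep{NP}. So she expects him to accept with probability $\eps=\eps(d,-d')$.

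His acceptance region and her rejection region are nested. Under her model, the outcomes therefore have the following probabilities:
\begin{equation}\label{e:trans}
\begin{array}{llll}
\text{consensus on his model:}&\min\{\eps,\alpha\},\quad&\text{both reject:}&(\alpha-\eps)^+,\\
\text{consensus on her model:}&1-\max\{\eps,\alpha\},\quad&\text{both accept:}&(\eps-\alpha)^+.
\end{array}
\end{equation}
Since $\eps\le1-\alpha$, consensus on her model has probability at least $\kappa=\min\{\alpha,1-\alpha\}$, and is at least as likely as consensus on his.

Choose $z_0$ with $\PP(|Z|\le z_0)=\sqrt{1-\alpha}$ and put $\eta(d)=\PP(|Z+d|\le z_0+1)$. Taking $\chi$ to be the indicator of $[-z_0,z_0]^2$ gives
\begin{equation}\label{e:prod}
\eps(\tilde d_1,d_2)\le\eta(d_1)\eta(d_2)\qquad\text{whenever }|\tilde d_1-d_1|\le1 .
\end{equation}
Log-concave densities have exponentially bounded tails, so $\eta(d)\le C\exp(-c|d|)$.

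\paragraph{Objective transitions} Given actions, let $q$ be the probability of consensus under $Q$. The regions $\A_x$ and $\A_y$ are either disjoint or cover all outcomes. If they are disjoint, which is the case when $\eps<\alpha$, then $q=Q(\A_x)+Q(\A_y)$.

If they cover all outcomes, then $q\ge Q(\A_x^c)\ge\alpha$. To see the last inequality, note that $Q$ is obtained from $m_x$ by shifting outputs on $y$ upward. By log-concavity this weakly lowers $S$, and $\A_x^c$ is a lower set. In all cases,
\begin{equation}\label{e:q}
\min\{\alpha,\;Q(\A_x)+Q(\A_y)\}\le q\le Q(\A_x)+Q(\A_y).
\end{equation}

\paragraph{Incentives} Fix a node and evaluate payoffs under the player's current model. Consensus on that model pays her $\frac12+\beta$ per period, and consensus on the other pays $-\frac12$. Measure losses relative to the former. Let $V$ be her expected loss over the last $n$ periods if both players now reject, and $V'$ her expected loss if both accept. By \eqref{e:trans}, her expected future loss is $\alpha V+\Gamma(\eps)$, where
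\[
\Gamma(z)=K\min\{z,\alpha\}+V'(z-\alpha)^+,\qquad K=(1+\beta)n-V .
\]
Every $d$ in the support of her strategy therefore minimizes the continuous function
\begin{equation}\label{e:obj}
\ell(d)+\E\,\Gamma\big(\eps(d,-d')\big),
\end{equation}
where the expectation is over the co-worker's action $d'$.

\begin{lemma}\label{l:stakes}
The following hold at every node of every equilibrium.
\begin{enumerate}[(i)]
\item Every $d$ in the support satisfies $|d|\le C\log(n+2)$ and
\[
|d|-\tfrac32\le C(n+1)\,\eta(d)\,\E\eta(-d').
\]
\item $K=(1+\beta)(1-\pi)n+O(\log^2n)$, where $\pi\le\frac12$ is the player's probability of eventual consensus on the other model, given that both players now reject.
\item For large $n$, $cnz\le\Gamma(z)\le Cnz$ for all $z\in[0,1]$.
\end{enumerate}
\end{lemma}

\paragraph{Proof} Let $M_n$ be the largest of $1$, $|K|$ and $|V'|$ over nodes followed by at most $n$ periods. Then $M_0=1$ and $|\Gamma(z)|\le M_nz$.

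If $|d|\ge1$, moving $d$ one unit toward zero lowers $\ell$ by at least $|d|-\frac32$. By \eqref{e:prod}, it changes the second term of \eqref{e:obj} by at most $2M_n\eta(d)\E\eta(-d')$. Hence
\begin{equation}\label{e:down}
|d|-\tfrac32\le2M_n\,\eta(d)\,\E\eta(-d'),
\end{equation}
which is trivially true if $|d|<1$. The tail bound on $\eta$ gives $|d|\le C(1+\log M_n)$.

Now let $n\ge1$ and consider the last $n$ periods, starting from disagreement. By \eqref{e:trans}, applied to whoever holds the player's current model, the expected number of periods spent in disagreement is at most $1/\kappa$, and $\pi\le\frac12$. In each such period, the expected loss is at most $C(1+\log M_{n-1})^2$ in absolute value. Each later period costs $1+\beta$ if consensus is on the other model, and nothing otherwise. Thus
\begin{equation}\label{e:V}
|V-(1+\beta)\pi n|\le C(1+\log M_{n-1})^2,
\end{equation}
and the same holds for $V'$ with some $\pi'\in[0,\frac12]$.

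Choose $C'\ge1$ with $C(1+\log M)^2\le C'+M/2$ for all $M\ge1$. Then
\[
M_n\le\max\{M_{n-1},\ (1+\beta)n+C'+M_{n-1}/2\},
\]
and induction gives $M_n\le2(1+\beta)n+2C'$. With \eqref{e:down} and \eqref{e:V}, this proves (i), (ii) and the upper bound in (iii). The lower bound follows from $\min\{z,\alpha\}\ge\alpha z$, $K\ge n/2-O(\log^2n)$ and $V'\ge-O(\log^2n)$. \hfill$\square$

\paragraph{Accounting} For a date $t$ and a disagreement state $\mathbf m$, let $X=\E(|d_A|+|d_B|)-2$ be expected excess effort and let $\bar q=\E q$, which is positive by \eqref{e:q}. Let $P(t,\mathbf m)$ be the true probability that date $t$ begins in state $\mathbf m$, and let $\tau$ be the date whose tests produce consensus. Under $Q$, expected output equals effort on either technology. Hence
\begin{equation}\label{e:acc}
D_T=\sum_{t,\mathbf m}P\,X=\sum_{t,\mathbf m}(P\bar q)\,\frac X{\bar q},\qquad \sum_{\mathbf m}P\bar q=\PP_Q(\tau=t).
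\end{equation}

\begin{lemma}\label{l:sum}
Consider a class of equilibria in which $n\bar q\to\infty$ and $R_1(n)\le X/\bar q\le R_2(n)$ for large $n$, where $R_1,R_2$ are nonnegative and nondecreasing. For each fixed $\delta\in(0,1)$, as $T\to\infty$,
\[
(1-o(1))\,R_1\big((1-\delta)T\big)-O(1)\le D_T\le R_2(T)+O(1).
\]
\end{lemma}

\paragraph{Proof} By lemma \ref{l:stakes}(i), any fixed number of final dates contributes $O(1)$ to \eqref{e:acc}. The other terms are nonnegative, and their weights $P\bar q$ sum to at most one. This gives the upper bound. At dates $t\le\delta T$ we have $T\bar q\to\infty$ uniformly, so $\PP_Q(\tau\le\delta T)\to1$. This gives the lower bound. \hfill$\square$

\subsection{Proof of Lemma \ref{l:basic}}
(i) We use backward induction. If play after date $t$ is symmetric, $\Gamma$ is the same at all four nodes of date $t$, so \eqref{e:obj} defines a symmetric game with continuous payoffs. Since $\Gamma$ is bounded and $\ell(d)\to\infty$ as $|d|\to\infty$, all best responses lie in a compact interval. The best-response correspondence on distributions over this interval has nonempty convex values and a closed graph. It therefore has a fixed point \citep{Gl}, which we assign to all four nodes.

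(ii) If $f$ is symmetric, the map $Y\mapsto e-Y$ exchanges the two views. Conversely, equivalent experiments have the same maximal power at every size $u\in(0,1)$. With $F$ the distribution function of $Z$, this reads
\[
1-F\big(F^{-1}(1-u)-e\big)=F\big(F^{-1}(u)+e\big).
\]
Differentiating at $e=0$ gives $f(F^{-1}(1-u))=f(F^{-1}(u))$. So $F^{-1}(u)+F^{-1}(1-u)$ has derivative zero, and $f$ is symmetric. \hfill$\square$

\subsection{Proof of Proposition \ref{p:ceiling}}
By lemma \ref{l:basic}, $\psi$ is even. Then $\eps$ is even in each argument, and $\eta$ is even and nonincreasing on $[0,\infty)$. Since $\ell(-d)>\ell(d)$ for $d>0$, players choose $d\ge0$.

\begin{lemma}\label{l:haz}
If $f$ is symmetric and $d_A,d_B\ge0$, then $q\ge c\max\{\eta(d_A),\eta(d_B)\}$.
\end{lemma}

\paragraph{Proof} Let $d_1$ be the effort on $x$ and $d_2$ the effort on $y$, with outputs $Y_1$ and $Y_2$. By symmetry, assume $d_1\ge d_2$. By \eqref{e:q}, it suffices to show that $Q(\A_x)\ge c\,\eta(d_2)$.

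Put $\xi_1=Y_1-d_1$, $\xi_2=-Y_2$ and $g_j(z)=\psi(d_j+z)-\psi(z)$. Each $g_j$ is nondecreasing, and
\[
S=g_1(\xi_1)+g_2(\xi_2).
\]
The pair $(\xi_1,\xi_2)$ is distributed as $(Z_1,Z_2)$ under $m_x$ and as $(Z_1,Z_2-d_2)$ under $Q$. The density of $Q$ with respect to $m_x$ is $\exp(-g_2(\xi_2))$.

Fix $k\ge z_0+1$ with $\PP(Z>k)\le(1-\alpha)/4$. The event $\A_x\cap\{\xi_1\le k,\ \xi_2\le k\}$ has $m_x$-probability at least $(1-\alpha)/2$. This has two consequences. First,
\begin{equation}\label{e:com}
Q(\A_x)\ge\frac{1-\alpha}{2}\cdot\frac{f(d_2+k)}{f(k)}.
\end{equation}
Second, since $\A_x$ is an upper set, it contains every outcome with $S>g_1(k)+g_2(k)$.

Let $\psi'$ be the right derivative of $\psi$. If $\psi'$ is bounded, then $\log f$ is Lipschitz, so $\eta(d_2)\le Cf(d_2+k)$ and \eqref{e:com} gives the result.

Otherwise $\psi'(z)\to\infty$ as $z\to\infty$. On the event $\{\xi_1\ge5k,\ \xi_2\ge-k\}$, convexity and $d_1\ge d_2$ give
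\begin{align*}
S-g_1(k)-g_2(k)&\ge\big[\psi(d_1+5k)-\psi(d_1+k)\big]-\big[\psi(d_2+k)-\psi(d_2-k)\big]-\big[\psi(5k)-\psi(k)\big]\\
&\ge2k\,\psi'(d_1+k)-\psi(5k)+\psi(k).
\end{align*}
This is positive when $d_1$ exceeds a constant $\bar d$. In that case $\A_x$ contains the event, so
\[
Q(\A_x)\ge\PP(Z\ge5k)\,\PP(Z\le k-d_2)\ge c\,\eta(d_2).
\]
If instead $d_1\le\bar d$, then $d_2\le\bar d$, and \eqref{e:com} bounds $Q(\A_x)$ below by a constant. \hfill$\square$

\medskip
Now fix a date and a disagreement state. Average the second inequality of lemma \ref{l:stakes}(i) over each player's action, and add the two results. By lemma \ref{l:haz},
\[
X-1\le CT\;\E\eta(d_A)\,\E\eta(d_B)\le CT\bar q^{\,2}.
\]
If $X\ge2$, it follows that $X/\bar q\le C\sqrt{TX}\le C\sqrt{T\log T}$. If $X<2$, then $\E d_A<4$, so $\PP(d_A\le8)\ge\frac12$ and $\bar q\ge c\,\eta(8)/2$. Hence $X/\bar q\le C$. The bound on $D_T$ follows from \eqref{e:acc}.

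The only deviations used, here and in lemma \ref{l:stakes}, reduce effort or change technology. They remain feasible under any cap $b>1$. \hfill$\square$

\subsection{Proofs of Propositions \ref{p:tight} and \ref{p:exp}}
Proposition \ref{p:tight}(i) is the case $\lambda=\mu$ of proposition \ref{p:exp}, which we prove first.

\paragraph{Proof of Proposition \ref{p:exp}} Let $\rho(z)=\lambda z^++\mu z^-$ and $w(d)=\exp(-\rho(-d))$, so that $\eta\asymp w$. Since $\rho$ is subadditive, $f(z-d)\ge w(d)f(z)$. Together with \eqref{e:prod}, this gives
\[
(1-\alpha)\,w(d_1)w(d_2)\le\eps(d_1,d_2)\le C\,w(d_1)w(d_2).
\]
Fix a symmetric equilibrium and a large $n$, and put $W=n\,\E w(-d')$. By lemma \ref{l:stakes}(iii), the second term of \eqref{e:obj} lies between $c_1Ww(d)$ and $C_1Ww(d)$ for all $d$, where $c_1,C_1$ are positive constants.

\textit{Step 1: effort is large.} Choose $h>0$ with $C_1\exp(-h\min\{\lambda,\mu\})\le c_1/2$. For $d$ in the support, moving $h$ units away from zero is unprofitable, so $\frac{c_1}2Ww(d)\le C(1+|d|)$. Combining this with lemma \ref{l:stakes}(i),
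\begin{equation}\label{e:two}
c\big(|d|-\tfrac32\big)\le Ww(d)\le C(1+|d|).
\end{equation}
The left inequality gives $|d|\le\frac32+CW$. As $d'$ has the same distribution as $d$, we get $W\ge n\exp(-C(1+W))$, so $W\to\infty$. The right inequality then gives $|d|\to\infty$. Hence $Ww(d)\asymp|d|$ throughout the support.

\textit{Step 2: technology choice.} If $\mu=\lambda$, then $d>0$ as in the proof of proposition \ref{p:ceiling}. If $\mu>\lambda$, replacing a large negative $d$ by $|d|$ lowers both terms of \eqref{e:obj}, so again $d>0$. If $\mu<\lambda$, replace a large positive $d$ by $-(d-2)$. This lowers $\ell$ by $d-2$. It also lowers the second term, because $C_1\exp(-\lambda(d-2))<c_1\exp(-\mu d)$. So $d<0$. In every case the two players use different technologies.

\textit{Step 3: the level of effort.} Write $e=|d|$. By steps 1 and 2, $e\exp(\max\{\lambda,\mu\}e)\asymp W$ on the support, so any two efforts in the support differ by $O(1)$. Thus $W\asymp n\exp(-\min\{\lambda,\mu\}e)$. Combining the two estimates,
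\begin{equation}\label{e:level}
e\asymp\log n,\qquad\exp(-(\lambda+\mu)e)\asymp\frac{\log n}{n}.
\end{equation}

\textit{Step 4: the rate of consensus.} For $k\in\{x,y\}$, let $e_k$ and $Y_k$ be the effort and output on technology $k$, and put
\[
r_k=\rho(Y_k)-\rho(Y_k-e_k)\in[-\mu e_k,\ \lambda e_k].
\]
Then $S=r_x-r_y$, and the density of $Q$ with respect to $m_x$ is $\exp(r_y)$. So $Q(\A_x)\ge(1-\alpha)\exp(-\mu e_y)$.

Under $m_x$, the Lipschitz property of $\rho$ gives $S\ge\lambda e_x+\mu e_y-C(|Z_1|+|Z_2|)$. Hence, for some constant $C_2$, the event $\{S\ge\lambda e_x+\mu e_y-C_2\}$ has $m_x$-probability above $1-\alpha$, and so contains $\A_x$. On this event $r_y\le C_2-\mu e_y$. Thus $Q(\A_x)\asymp\exp(-\mu e_y)$, and likewise $Q(\A_y)\asymp\exp(-\mu e_x)$.

By \eqref{e:q} and \eqref{e:level}, $\bar q\asymp((\log n)/n)^\gamma$ and $X\asymp\log n$. Lemma \ref{l:sum} completes the proof. \hfill$\square$

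\paragraph{Proof of Proposition \ref{p:tight}(ii)} Let $Z\sim N(0,\sigma^2)$, let $\Phi$ be the standard normal distribution function, and put $z=\Phi^{-1}(1-\alpha)$. Players choose $d\ge0$. With efforts $d_1$ on $x$ and $d_2$ on $y$, not both zero, the statistic $S$ is normal, and
\[
\eps=\Phi\Big(z-\frac{\sqrt{d_1^2+d_2^2}}{\sigma}\Big),\qquad
Q(\A_x)=\Phi\Big(z-\frac{d_2^2}{\sigma\sqrt{d_1^2+d_2^2}}\Big).
\]
Lemma \ref{l:stakes}(i) and the normal tail bound give $d=O(\sqrt{\log n})$. Put $w(d)=\exp(-d^2/2\sigma^2)$. For arguments of size $O(\sqrt{\log n})$, we have $\eta(d)=w(d)n^{o(1)}$ and $\eps=w(d_1)w(d_2)n^{o(1)}$.

Effort $2\sigma\sqrt{\log n}$ makes \eqref{e:obj} at most $C\log n$. By lemma \ref{l:stakes}(iii), every $d$ in the support therefore satisfies $n\,w(d)\,\E w(d')\le n^{o(1)}$. In a symmetric equilibrium, this forces the largest point of the support to exceed $2$. Lemma \ref{l:stakes}(i) then gives the reverse inequality at that point, and hence at all smaller points.

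So $n\,w(d)\,\E w(d')=n^{o(1)}$ on the whole support. Averaging over $d$ gives $\E w(d')=n^{-1/2+o(1)}$, and therefore $d^2=(1+o(1))\sigma^2\log n$. It follows that $X=n^{o(1)}$ and, by \eqref{e:q}, that $\bar q=n^{-1/4+o(1)}$. Apply lemma \ref{l:sum} with $R_1=n^{1/4-a}$ and $R_2=n^{1/4+a}$, for arbitrarily small $a>0$. \hfill$\square$

\subsection{Proof of Proposition \ref{p:gumbel}}
Put $p=1-\alpha$ and $\omega=\log(1/p)$. The variable $\exp(-(Z+d)/\sigma)$ is exponential with rate $\exp(d/\sigma)$. Transform the two residuals in this way into $(\zeta_1,\zeta_2)$. Write $\eps[\theta_1,\theta_2]$ for the value of $\eps$ when the null has rates $(1,1)$ and the alternative has rates $(\theta_1,\theta_2)$.

With one observation, the best test that accepts with probability $u$ under rate $1$ accepts under rate $\theta$ with probability
\[
b_\theta(u)=u^\theta\quad(\theta\ge1),\qquad b_\theta(u)=1-(1-u)^\theta\quad(\theta\le1).
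\]
For fixed $u\in(0,1)$, $b_\theta(u)\asymp\theta$ on $(0,1]$.

\textit{Step 1: two bounds.} We claim that, for all $\theta\ge1$ and $\theta'>0$,
\begin{equation}\label{e:F}
\eps[1/\theta,\theta']\ge\frac{b_{\theta'}(p)}{\theta},\qquad\eps[\theta,\theta']\le C\exp(-c\theta)\,b_{\theta'}(p).
\end{equation}
The first holds because the exponential density with rate $1/\theta$ is at least $1/\theta$ times the density with rate $1$. For the second, we exhibit a test in each of three cases.
\begin{enumerate}[(a)]
\item If $\theta'\le1$, accept when both one-observation tests accept, each with null probability $\sqrt p$. This gives $p^{\theta/2}b_{\theta'}(\sqrt p)\le Cp^{\theta/2}b_{\theta'}(p)$.
\item If $1<\theta'\le\theta/2$, use only $\zeta_1$. This gives $p^\theta\le p^{\theta/2}b_{\theta'}(p)$.
\item If $\theta'>\max\{1,\theta/2\}$, put $a=\alpha\theta/(4\theta')<\alpha/2$. Apply the best test to $\zeta_2$, with null acceptance probability $p(1+a)$ if $\zeta_1\ge\log2$ and $p(1-a)$ otherwise. Under the null this accepts with probability $p$. Under the alternative it accepts with probability at most
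\[
p^{\theta'}\big[2^{-\theta}\exp(\alpha\theta/4)+\exp(-\alpha\theta/4)\big].
\]
\end{enumerate}

\textit{Step 2: bounds on effort and failure.} Fix any equilibrium and a large $n$. Effort $d^*=\sigma\log(\omega^{-1}\log n)$ guarantees $\eps\le1/n$, whatever the co-worker does. By lemma \ref{l:stakes}(iii), every $d$ in the support satisfies $\ell(d)+cn\,\E\eps(d,-d')\le\ell(d^*)+C$. Since $\ell(d)\ge\frac12(|d|-1)^2$,
\begin{equation}\label{e:G}
\exp(|d|/\sigma)\le C\log n,\qquad\E\eps(d,-d')\le\frac{C(\log\log n)^2}{n}.
\end{equation}

We use this to bound $\pi$ in lemma \ref{l:stakes}(ii), computing under the player's model. By \eqref{e:trans} and \eqref{e:G}, in each of the next $\lfloor n/2\rfloor$ periods, disagreement ends in consensus on the other model with probability $O((\log\log n)^2/n)$. Disagreement lasts at most $1/\kappa$ periods on average, and outlasts these periods with probability at most $(1-\kappa)^{\lfloor n/2\rfloor}$. So $\pi\to0$, and
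\begin{equation}\label{e:K}
K=(1+o(1))(1+\beta)n .
\end{equation}

\textit{Step 3: technology choice.} Suppose $d<0$ is in the support. Put $\theta=\exp(|d|/\sigma)$ and $\theta'=\exp(-d'/\sigma)$. Switching to $|d|$ lowers $\ell$, so it cannot lower the second term of \eqref{e:obj}. By \eqref{e:F} and lemma \ref{l:stakes}(iii), $c/\theta\le C\exp(-c\theta)$. Hence $\theta$ is at most a constant $\theta_0\ge1$.

The same holds for the co-worker's negative actions. Together with \eqref{e:G}, this gives $c/\log n\le\theta'\le\theta_0$, so $b_{\theta'}(p)\ge c/\log n$. The first bound in \eqref{e:F} now yields $\E\eps(d,-d')\ge c/\log n$, which contradicts \eqref{e:G}. Both players therefore choose $d\ge0$.

\textit{Step 4: exact probabilities.} Put $\theta=\exp(d_A/\sigma)$ and $\vartheta=\exp(d_B/\sigma)$. Ann's failure probability is $\eps[\theta,1/\vartheta]$, which is at least $p^\theta/\vartheta$ by \eqref{e:F}. So \eqref{e:G} implies
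\begin{equation}\label{e:theta}
(1-o(1))\,\omega^{-1}\log n\le\theta\le C\log n,
\end{equation}
and likewise for $\vartheta$.

Consider Bob's test. The rates of $(\zeta_1,\zeta_2)$ are $(1,1)$ under his model, $(\theta,1/\vartheta)$ under Ann's, and $(\theta,1)$ under $Q$. For a threshold $v$, he accepts when
\[
\zeta_1\ge v+h\zeta_2,\qquad h=\frac{1-1/\vartheta}{\theta-1}.
\]
If $v\ge0$, this event has probability $\exp(-\theta_1v)/(1+h\theta_1/\theta_2)$ under rates $(\theta_1,\theta_2)$. The size condition is thus met by $\exp(-v)=p(1+h)$, which is below one for large $n$. With $G=[p(1+h)]^\theta$,
\[
\eps=\frac{G}{1+h\theta\vartheta},\qquad Q(\text{Bob accepts})=\frac{G}{1+h\theta}.
\]
Since $h\theta\to1$, we have $G\asymp p^\theta$, $\eps=(1+o(1))G/\vartheta$ and $Q(\text{Bob accepts})=(1+o(1))G/2$. Differentiating the formula for $\eps$, with $\partial h/\partial\theta=-h/(\theta-1)$, gives $\partial\log\eps/\partial\theta=-\omega+O(1/\theta)$.

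\textit{Step 5: the first-order condition.} Near any $d_A$ in the support, $\eps\le p^\theta<\alpha$, so $\Gamma(\eps)=K\eps$. As $d_A>0$, it satisfies
\begin{equation}\label{e:foc}
d_A-1=-K\,\E\frac{\partial\eps}{\partial d_A}=(1+o(1))\,\frac{K\omega}{\sigma}\;\E\Big[\frac\theta\vartheta\,G\Big].
\end{equation}
By \eqref{e:theta}, the left side exceeds one and $\theta/\vartheta\le C$. Hence $p^\theta\ge c/n$, and so $\theta=(1+o(1))\,\omega^{-1}\log n$. The same holds for $\vartheta$. Thus $\theta/\vartheta\to1$, and \eqref{e:K} and \eqref{e:foc} give
\[
d_A-1=(1+o(1))\,\frac{2(1+\beta)\omega n}{\sigma}\;\E\,Q(\text{Bob accepts}).
\]
Average over $d_A$ and add the corresponding equation for Bob. The acceptance regions are disjoint because $\eps<\alpha$, so
\[
\frac X{\bar q}=(1+o(1))\,\frac{2(1+\beta)\omega}{\sigma}\,n .
\]
Since $X\asymp\log\log n$, we have $n\bar q\to\infty$. Apply lemma \ref{l:sum} and let $\delta\to0$. \hfill$\square$

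\subsection{Other Proofs}
\paragraph{Proof of Proposition \ref{p:right}} Equilibrium strategies do not depend on the true process. Apply \eqref{e:trans} to the holder of the true model: disagreement lasts at most $1/\kappa$ periods in expectation. By lemma \ref{l:stakes}(i), total effort in each such period is at most $C\log T$. In every other period it is $2$. Expected output is at most expected effort, and a team that knows the truth produces $2T$. \hfill$\square$

\paragraph{Proof of Proposition \ref{p:general}} By symmetry, take $\eps$ to be the probability of $\A_x$ under $m_y$. Let $L_1$ be the likelihood ratio of $\LL$ to $\HH$ for the output on $x$, and $L_2$ that of $\HH$ to $\LL$ for the output on $y$. Under $m_x$ these are independent, and $S=-\log(L_1L_2)$. Write $Q^-=(\LL_x,\LL_y)$. The densities of $m_y$, $Q$ and $Q^-$ with respect to $m_x$ are $L_1L_2$, $L_2$ and $L_1$.

Work under $m_x$. Conditioning on $\A_x$ and on $L_1$ restricts $L_2$ to a lower tail of its distribution, possibly including part of an atom. This tail shrinks as $L_1$ grows. So $\E[L_2\mid L_1,\A_x]$ is nonincreasing in $L_1$, and the covariance of $L_1$ and $L_2$ given $\A_x$ is nonpositive. Multiplying by $(1-\alpha)^2$,
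\[
(1-\alpha)\,\eps\le Q(\A_x)\,Q^-(\A_x).
\]

Equivalent experiments induce the same distribution of likelihood ratios \citep{Bl}. By equal falsifiability, the log likelihood ratio of $\HH$ to $\LL$ therefore has the same law under $\HH$ as its negative has under $\LL$. The map $(S,U)\mapsto(-S,1-U)$ thus exchanges the laws under $m_x$ and $m_y$, the laws under $Q$ and $Q^-$, and the regions $\A_x$ and $\A_y$. In particular, $Q^-(\A_x)=Q(\A_y)$.

Since $\eps<\alpha$, the two regions are disjoint. The probability of consensus is
\[
Q(\A_x)+Q(\A_y)\ge2\sqrt{Q(\A_x)\,Q(\A_y)}\ge2\sqrt{(1-\alpha)\eps}.
\]
\hfill$\square$

\end{document}
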